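# Two Negated Atoms Make Conjunctive Queries as Hard to Classify as Existential Logic over a Fixed Signature

Claude

*Autonomous unpublished manuscript*

## Abstract

By Grohe's theorem, and unless FPT = W[1], three properties coincide for decidable classes of Boolean conjunctive queries over a fixed signature: polynomial-time evaluation, fixed-parameter tractability, and bounded treewidth up to equivalence. The known classifications for conjunctive queries with negation (CQ¬) are also phrased in terms of acyclicity and width, but they concern hypergraphs or queries without self-joins.

We show that this picture breaks down when relation symbols may repeat. Take any class of existential first-order sentences with equality over a fixed signature. Its model checking problem is equivalent, under polynomial-time parameter-preserving Turing reductions, to evaluating a class of safe CQ¬ with two negative literals. For binary signatures, the queries need only one binary relation. As a result, polynomial-time classes can have unbounded width up to equivalence, and every nontrivial problem in NP is equivalent to evaluating a class with only two queries up to equivalence. Unless P = NP, our translation is impossible with one negative literal.

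For unbounded arity, one negative literal already rules out a parameterized dichotomy. Under the non-uniform nondeterministic exponential time hypothesis, there are decidable classes that are neither fixed-parameter tractable nor W[1]-hard under many-one reductions.

## 1 Introduction

For conjunctive queries (CQs), the boundary of tractability is described by width. In bounded arity, a decidable class of Boolean CQs is tractable exactly if its queries are equivalent to queries of bounded treewidth, unless FPT = W[1] [11, 18]. Characterizations of the same kind describe fixed-parameter tractability for existential positive queries [8] and, with submodular width and under the exponential time hypothesis, for unbounded arity [9, 22].

A parallel theory has been developed for conjunctive queries with negation (CQ¬). Brault-Baron [4] identified β-acyclicity as the condition for quasi-linear evaluation of negative queries. Lanzinger [20] introduced nest-set width, proved that bounded nest-set width gives polynomial-time evaluation, and asked where the limit of tractability for CQ¬ lies. Later work has produced signed notions of acyclicity and width for enumeration, aggregation and direct access [6, 16, 25].

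The lower bounds that we know in this line of work take all relation symbols of a query to be distinct. That loses nothing for classes of hypergraphs, but it does for classes of queries. Consider

$$\bigwedge_{i\le k} U(x_i)\ \wedge \bigwedge_{i<j\le k}\big(R(x_i,z_{ij})\wedge\neg R(x_j,z_{ij})\big).$$

The graph of this query is a subdivided clique. Yet the query only says that the elements of $U$ have at least $k$ different sets of $R$-successors, as one sees by ordering these sets by size. It is easy because every pair lies either in $R$ or outside of it, so a database cannot control the positive and negative literals independently.

One might hope that a suitable width measure accounts for such effects. We show instead that they reproduce the complexity of arbitrary existential first-order sentences, with unrestricted disjunction, negation and equality. Our contributions are the following.

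- Over any fixed signature, we translate each existential sentence into a safe CQ¬ with two negative literals, together with polynomial-time reductions in both directions (Theorem 4.1). For binary signatures, the query asks for a digraph homomorphism that sends two specified pairs to non-arcs.
- We deduce that both directions of Grohe's criterion for polynomial time fail for such queries. Some polynomial-time class cannot be expressed with boundedly many variables, even with counting (Theorem 5.3). Some class with only two queries up to equivalence is NP-complete, and every nontrivial problem in NP arises in this way (Theorem 5.4).
- We show that two negative literals are necessary for the translation, unless P = NP (Proposition 5.5).
- For unbounded arity and one negative literal, we construct infinitely many incomparable degrees between FPT and W[1]-hardness (Theorem 6.1). This result concerns many-one reductions and assumes the non-uniform nondeterministic exponential time hypothesis.

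We do not decide whether a dichotomy between FPT and W[1]-hardness holds over fixed signatures. We show that, under Turing reductions, it holds for CQ¬ exactly if it holds for all of existential logic.

Section 2 fixes notation. Section 3 introduces our main tool, the folding of a union into one query. The translation is given in Section 4 and its consequences in Section 5. Section 6 treats unbounded arity, and Section 7 closes with open questions.

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$ and refer to [14] for parameterized complexity.

### 2.1 Queries & Sentences

A *signature* is a finite set of relation symbols of positive arity. A *database* $D$ has a finite, possibly empty domain and a relation $R^D$ for every symbol $R$. The domain and the relations are given as lists, of total size $\|D\|$.

A *query* is a nonempty conjunction of literals $R(\bar x)$ and $\neg R(\bar x)$. It contains neither equality nor constants, and relation symbols may repeat. A query is *positive* if it has no negative literal. It is *safe* if every variable occurs in a positive literal.

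A *match* of $q$ in $D$ is an assignment that satisfies all literals, and $D\models q$ means that a match exists. We write $q\subseteq p$ if $D\models q$ implies $D\models p$ for all $D$. Two queries are *equivalent* if containment holds in both directions. The *canonical database* of $q$ has the variables of $q$ as its elements and the positive literals as its tuples.

An *existential sentence* has the form $\exists x_1\dots\exists x_n\,\psi$ with $n\ge1$. Here $\psi$ is built with binary $\wedge$ and $\vee$ from literals $R(\bar x)$, $\neg R(\bar x)$, $x=y$ and $x\ne y$.

### 2.2 Evaluation & Width

For a class $\mathcal Q$ of queries or existential sentences we study the following problem, with parameter $\|q\|$.

> **Eval**$(\mathcal Q)$
> *Instance:* $q\in\mathcal Q$ and a database $D$
> *Question:* $D\models q$?

Two such problems are *interreducible* if each can be solved in polynomial time with an oracle for the other, where the parameter of every call is polynomially bounded in the parameter of the input. This preserves membership in P and in FPT. It also preserves NP-hardness and W[1]-hardness under Turing reductions.

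The widths of a query are those of its hypergraph, which has one edge for each literal. We need two facts about them. First, a query of treewidth less than $k$ is equivalent to a first-order sentence with $k$ variables [11]. Second, nest-set width is at least generalized hypertree width [20], so in bounded arity bounded nest-set width implies bounded treewidth.

**Proposition 2.1** ([11, 18]). *Assume FPT ≠ W[1]. For a decidable class $\mathcal Q$ of positive queries of bounded arity, the following are equivalent.*

1. *Eval$(\mathcal Q)$ is in P.*
2. *Eval$(\mathcal Q)$ is fixed-parameter tractable.*
3. *For some $k$, every query in $\mathcal Q$ is equivalent to a query of treewidth at most $k$.*

## 3 Folding Unions

In this section we replace a union $K\vee V_1\vee\dots\vee V_m$ by a single query. Think of the $V_i$ as fixed descriptions of what may be wrong with a database. The union lets an algorithm accept as soon as it finds a defect, so $K$ only has to be evaluated on databases without defects. We want a single query with the same property.

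Fix a signature $\rho$ and a new binary symbol $M$.

**Definition 3.1** (Slice). Let $e$ be an element of a database $D$. The *slice* $D_e$ is the $\rho$-database induced on $\{x : (e,x)\in M^D\}$. For a $\rho$-query $p$ and a variable $s$, the query $p[s]$ is obtained by renaming the variables of $p$ to fresh ones and adding $M(s,x)$ for each of them.

The assignment $s\mapsto e$ extends to a match of $p[s]$ exactly if $D_e\models p$.

**Definition 3.2** (Pattern System). A *pattern system* consists of satisfiable $\rho$-queries $V_1,\dots,V_m$, called *patterns*, and a positive $\rho$-query $\omega$ whose canonical database $\Omega$ satisfies no pattern. A $\rho$-query $K$ is *admissible* if it is positive and $\Omega\models K$.

By composing matches, every database that satisfies $\omega$ satisfies every admissible query.

Fix a pattern system. Take variables $a_1,\dots,a_m,s,d$ and a new symbol $T$ of arity $m+1$. Let

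$$\Gamma=\big(\{a_1,s,d\}\times\dots\times\{a_m,s,d\}\big)\setminus\{(a_1,\dots,a_m)\}$$

and define

$$\mathrm{frame}= T(a_1,\dots,a_m,s)\wedge\bigwedge_{\bar c\in\Gamma}T(\bar c,d)\wedge\bigwedge_{i\in[m]}V_i[a_i]\wedge\omega[d],$$

$$\mathrm{fold}(K)=\mathrm{frame}\wedge K[s].$$

For admissible $K$, the query $\mathrm{fold}(K)$ is safe, and its only negative literals are those of the patterns. An element of a database is *live* if some match of $\mathrm{frame}$ sends $s$ to it. Since $\mathrm{frame}$ is a fixed query, the live elements can be found in polynomial time.

**Example 3.3.** Let $m=1$, let $V_1=R(x,y)\wedge R(y,z)\wedge\neg R(x,z)$, and let $\omega=R(x,x)$. Then

$$\mathrm{fold}(K)=T(a_1,s)\wedge T(s,d)\wedge T(d,d)\wedge V_1[a_1]\wedge K[s]\wedge\omega[d].$$

The $T$-literals form a path that ends in a loop. Suppose the frame is matched and the slice at $s$ is not transitive. We can then move $a_1$ and $s$ one step along the path. The defect at $s$ satisfies $V_1$, and $K$ is satisfied in the slice at $d$. So $K$ only ever has to be evaluated on transitive relations.

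**Lemma 3.4.** *Let $K$ be admissible. Then $D\models\mathrm{fold}(K)$ if and only if there is a live element $e$ such that $D_e$ satisfies $K$ or a pattern.*

*Proof.* A match of $\mathrm{fold}(K)$ sends $s$ to a live element whose slice satisfies $K$. Conversely, let $h$ be a match of $\mathrm{frame}$ with $h(s)=e$. If $D_e\models K$, then $h$ extends to a match of $\mathrm{fold}(K)$.

Suppose instead that $D_e\models V_j$. Let $\pi$ send $a_j$ to $s$, send $s$ to $d$, and fix $d$ and the other $a_i$. Apply $\pi$ to any $T$-literal of the frame. The last argument becomes $d$, the $i$-th argument stays in $\{a_i,s,d\}$, and the $j$-th argument is not $a_j$. The result is therefore again a $T$-literal of the frame. Hence $h'=h\circ\pi$ satisfies all $T$-literals.

The slice at $h'(a_j)=e$ satisfies $V_j$. The slices at the other $a_i$ are unchanged. The slice at $h'(s)=h'(d)=h(d)$ satisfies $\omega$, and therefore also $K$. Since the relativized queries use disjoint sets of fresh variables, $h'$ extends to a match of $\mathrm{fold}(K)$. ∎

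**Lemma 3.5.** *From a $\rho$-database $B$ one can compute in polynomial time a database $D(B)$ with the following property. For every admissible $K$, we have $D(B)\models\mathrm{fold}(K)$ if and only if $B$ satisfies $K$ or a pattern.*

*Proof.* Fix databases $B_i\models V_i$. Take the disjoint union of $B_1,\dots,B_m$, $B$ and $\Omega$, and add elements $\hat a_1,\dots,\hat a_m,\hat s,\hat d$. Define $M$ so that the slices of the new elements are $B_1,\dots,B_m,B,\Omega$, respectively. Let $T$ consist of the tuples obtained by putting hats on the $T$-literals of the frame.

The element $\hat s$ is live, so Lemma 3.4 gives the "if" direction. Now let $h$ be a match of $\mathrm{fold}(K)$. It sends $(a_1,\dots,a_m,s)$ to a tuple of $T$. If this tuple is $(\hat a_1,\dots,\hat a_m,\hat s)$, then $B\models K$. Otherwise $h(a_i)\in\{\hat s,\hat d\}$ for some $i$. As $\Omega\not\models V_i$, we have $h(a_i)=\hat s$, and so $B\models V_i$. ∎

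## 4 Conjunctive Queries with Negation vs. Existential Logic

We now prove our main result.

**Theorem 4.1.** *For every signature $\sigma$ there are a signature $\tau$ and three polynomial-time computable maps:*

- *$\varphi\mapsto q_\varphi$, from existential $\sigma$-sentences to safe $\tau$-queries with two negative literals;*
- *$\mathrm{enc}$, from $\sigma$-databases to $\tau$-databases;*
- *$\mathrm{dec}$, which sends a $\tau$-database either to the symbol $\top$ or to a list of $\sigma$-databases.*

*They satisfy the following for all $\varphi$, $A$ and $D$.*

1. *$A\models\varphi$ if and only if $\mathrm{enc}(A)\models q_\varphi$.*
2. *$D\models q_\varphi$ if and only if $\mathrm{dec}(D)=\top$ or some member of $\mathrm{dec}(D)$ satisfies $\varphi$.*

*Moreover, $\varphi$ can be recovered from $q_\varphi$ in polynomial time. If $\sigma$ has arity at most two, then $\tau$ can be taken to consist of one binary symbol.*

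Neither $\mathrm{enc}$ nor $\mathrm{dec}$ depends on $\varphi$. By (2), equivalent sentences therefore give equivalent queries.

### 4.1 Relation to Previous Work

Simulating disjunction inside a conjunctive query is a known technique. One introduces variables for truth values and places suitable tables in the database. Constructions of this kind are used by Gottlob and Papadimitriou [17]. Gutiérrez-Basulto et al. [19] encode unions by a single query with negation when they study certain answers. In such arguments the reduction supplies the auxiliary tables. This gives statements like (1), which needs no negation at all.

The difficulty lies in (2), which concerns every database. A database can contain wrong entries in the auxiliary tables, or omit correct ones, and thereby encode an unrelated hard problem. For positive queries, Proposition 2.1 shows that this cannot be prevented. We exclude wrong entries by folding. We make omissions harmless by ensuring that each auxiliary tuple we need involves at most one variable of $\varphi$. An omission can then only remove an element from consideration.

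In spirit, the theorem resembles the results of Feder and Vardi [13] that slight extensions of the logic MMSNP already represent all of NP.

### 4.2 The Patterns

Let $r$ be the larger of $2$ and the maximum arity in $\sigma$. Let $\sigma'=\sigma\cup\{\approx\}$, where $\approx$ is a binary symbol that stands for equality. The set of *literal types* is $\Lambda=\{R^+,R^- : R\in\sigma'\}$. The signature $\rho$ consists of

- two symbols $P$ and $N$ of arity $r$,
- a binary symbol $C_\lambda$ for each $\lambda\in\Lambda$,
- a unary symbol $U$ and a symbol $S$ of arity four.

All literal types are stored in the one relation $P$. The first argument is replaced by a copy that indicates the type. For $\bar x=(x_1,\dots,x_a)$ with $a\le r$, let $\bar x^\circ$ be $(x_2,\dots,x_a)$, padded with repetitions of $x_1$ to length $r-1$. We use the abbreviations

$$\mathrm{el}(x)=\bigwedge_{\lambda\in\Lambda}C_\lambda(x,w_\lambda),$$

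$$\lambda(\bar x)=C_\lambda(x_1,w)\wedge P(w,\bar x^\circ),\qquad \lambda_N(\bar x)=C_\lambda(x_1,w)\wedge N(w,\bar x^\circ).$$

The variables $w$ and $w_\lambda$ are fresh at each use and are read existentially. We write $x\approx y$ for ${\approx^+}(x,y)$ and $x\not\approx y$ for ${\approx^-}(x,y)$. Both are positive queries. For a $\rho$-database $B$, let $\mathrm{El}(B)$ be the set of elements that satisfy $\mathrm{el}$.

**Definition 4.2** (Sound Database). A $\rho$-database $B$ is *sound* if the following hold on $\mathrm{El}(B)$.

- **(S1)** For every $R\in\sigma'$, each tuple satisfies exactly one of $R^+$ and $R^-$.
- **(S2)** The relation $\approx$ is an equivalence relation, and every $R^+$ is invariant under it.
- **(S3)** If $S(x,x',y,y')$ holds, then $x\approx x'$ or $y\approx y'$.

The first pattern is

$$\neg P(y_1,\dots,y_r)\wedge\neg N(y_1,\dots,y_r).$$

All other patterns are positive. We start from the following queries, where $R$ ranges over $\sigma'$.

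- **(a)** $R^+(\bar x)\wedge R^-(\bar x)$
- **(b)** $R^+_N(\bar x)\wedge R^-_N(\bar x)$
- **(c)** $x\not\approx x$
- **(d)** $R^+(\bar x)\wedge R^-(\bar y)\wedge\bigwedge_j x_j\approx y_j$
- **(e)** $S(x,x',y,y')\wedge x\not\approx x'\wedge y\not\approx y'$

To each we add $\mathrm{el}(v)$ for every displayed variable $v$. We also add one literal $N(\bar u)$ on fresh, distinct variables.

Let $\Omega$ be the one-element database in which $N$ is empty and all other relations are full. Let $\omega$ be the positive query with canonical database $\Omega$. The first pattern fails in $\Omega$ because $P$ is full. The others fail because $N$ is empty, which is the purpose of the extra literal. Every pattern is satisfiable, so this is a pattern system. Every positive query that does not use $N$ is admissible.

**Lemma 4.3.** *Suppose $B$ satisfies no pattern. If $N^B$ is empty, then $P^B$ is full. Otherwise, $B$ is sound.*

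*Proof.* Since the first pattern fails, every $r$-tuple lies in $P^B$ or in $N^B$. This proves the first claim. If $N^B$ is nonempty, then none of (a)–(e) can be satisfied by elements of $\mathrm{El}(B)$.

Let $\bar x$ be a tuple over $\mathrm{El}(B)$. Choose $w^+$ and $w^-$ with $C_{R^+}(x_1,w^+)$ and $C_{R^-}(x_1,w^-)$. By (b), one of $(w^+,\bar x^\circ)$ and $(w^-,\bar x^\circ)$ is outside $N^B$, and hence in $P^B$. So $\bar x$ satisfies $R^+$ or $R^-$. By (a) it does not satisfy both, which gives (S1).

By (S1) and (c), the relation $\approx$ is reflexive. By (S1) and (d), if $R^+(\bar x)$ holds and $x_j\approx y_j$ for all $j$, then $R^+(\bar y)$ holds. Apply this to $\approx$ itself. If $x\approx y$, passing from $(x,x)$ to $(y,x)$ gives symmetry. If also $y\approx z$, passing from $(x,y)$ to $(x,z)$ gives transitivity. This proves (S2). Finally, (S1) and (e) give (S3). ∎

### 4.3 Encoding a Sentence

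We use two variables $z_0,z_1$ as truth values and put

$$\begin{aligned}\mathrm{base}(z_0,z_1)={}&\mathrm{el}(z_0)\wedge\mathrm{el}(z_1)\wedge z_0\approx z_0\wedge z_0\not\approx z_1\\&\wedge\bigwedge_{R\in\sigma}\big(R^+(z_1,\dots,z_1)\wedge R^-(z_0,\dots,z_0)\big).\end{aligned}$$

Thus $\mathrm{base}$ provides, for every literal type $\lambda$, a tuple over $\{z_0,z_1\}$ that satisfies $\lambda$. We call it the *default tuple* of $\lambda$.

Let $\mathrm{use}(x,z_0,z_1)$ be the conjunction of $\mathrm{el}(x)$, $U(x)$, and all literals $S(u,u,v,v')$ and $S(v,v',u,u)$ with $u,v,v'\in\{x,z_0,z_1\}$.

Let $\varphi=\exists x_1\dots\exists x_n\,\psi$. Each node $g$ of the syntax tree of $\psi$ receives a variable $b_g$. For the root this is $z_1$, and for all other nodes it is fresh. The query $K_\varphi$ is the conjunction of the following.

1. The query $\mathrm{base}(z_0,z_1)$, all $\mathrm{use}(x_i,z_0,z_1)$, and all $\mathrm{el}(b_g)$.
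2. For every $\wedge$-node $g$ and each child $f$, the literal $S(b_g,b_f,b_g,b_f)$.
3. For every $\vee$-node $g$ with children $f$ and $f'$, the literal $S(b_g,b_f,b_g,b_{f'})$.
4. For every leaf $g$, whose literal has type $\lambda$ and variables $x_{i_1},\dots,x_{i_a}$, the query
$$\lambda(u_1,\dots,u_a)\wedge\bigwedge_{j\in[a]}\big(\mathrm{el}(u_j)\wedge S(b_g,z_0,x_{i_j},u_j)\big),$$
where the $u_j$ are fresh.

The query $K_\varphi$ is positive and does not use $N$, so it is admissible.

For elements $c_0,c_1$ of $B$, let $X(c_0,c_1)$ be the set of all $x$ that satisfy $\mathrm{use}(x,c_0,c_1)$. The pair $(c_0,c_1)$ is an *anchor* if it satisfies $\mathrm{base}$ and $X(c_0,c_1)$ is nonempty. If $B$ is sound, an anchor defines a $\sigma$-database $A(c_0,c_1)$. Its domain is $X(c_0,c_1)/{\approx}$, and each $R$ is interpreted by $R^+$. By (S1) and (S2), a literal of type $\lambda$ holds in this database exactly if $\lambda$ holds for representatives.

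**Lemma 4.4.** *Let $B$ be a $\rho$-database.*

1. *If $P^B$ is full, then $B\models K_\varphi$ if and only if $B$ has an anchor.*
2. *If $B$ is sound, then $B\models K_\varphi$ if and only if $A(c_0,c_1)\models\varphi$ for some anchor $(c_0,c_1)$.*

*Proof.* Every match of $K_\varphi$ sends $(z_0,z_1)$ to an anchor $(c_0,c_1)$, and sends all $x_i$ into $X(c_0,c_1)$.

(1) Given an anchor $(c_0,c_1)$ and some $x\in X(c_0,c_1)$, send $z_0$ to $c_0$, all $b_g$ to $c_1$, and all $x_i$ and $u_j$ to $x$. The required $S$-tuples are provided by $\mathrm{use}$. Each $\lambda(x,\dots,x)$ holds because $x\in\mathrm{El}(B)$ and $P^B$ is full.

(2) Let $h$ be a match of $K_\varphi$. Call a node $g$ *active* if $h(b_g)\not\approx c_0$. The root is active by $\mathrm{base}$. By (S3), both children of an active $\wedge$-node are active, and so is at least one child of an active $\vee$-node.

At an active leaf, (S3) gives $h(x_{i_j})\approx h(u_j)$ for all $j$. Since $h(\bar u)$ satisfies $\lambda$, the literal of this leaf is true in $A(c_0,c_1)$ when each $x_i$ is assigned the class of $h(x_i)$. By induction from the leaves, all active nodes are true. Hence $A(c_0,c_1)\models\varphi$.

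Conversely, take a satisfying assignment in $A(c_0,c_1)$. Send $(z_0,z_1)$ to $(c_0,c_1)$, and send each $x_i$ to a representative of its value in $X(c_0,c_1)$. Select the root, both children of every selected $\wedge$-node, and one true child of every selected $\vee$-node. All selected nodes are true. Send $b_g$ to $c_1$ if $g$ is selected, and to $c_0$ otherwise.

Every $\wedge$-node now has the same value as both of its children. Every $\vee$-node has the same value as at least one child. So the $S$-tuples in items 2 and 3 are provided by $\mathrm{use}$.

At a selected leaf, send $u_j$ to the image of $x_{i_j}$. At any other leaf, send $\bar u$ to the default tuple of its type. In both cases $\lambda(\bar u)$ holds. The required $S$-tuples have the forms $(c_1,c_0,x,x)$ and $(c_0,c_0,x,c)$, with $x\in X(c_0,c_1)$ and $c\in\{c_0,c_1\}$. These too are provided by $\mathrm{use}$. ∎

**Lemma 4.5.** *From a $\sigma$-database $A$ one can compute in polynomial time a $\rho$-database $B(A)$ that satisfies no pattern. For every $\varphi$, it satisfies $K_\varphi$ if and only if $A\models\varphi$.*

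*Proof.* Extend $A$ to $A'$ by two new elements $0$ and $1$, and add the tuple $(1,\dots,1)$ to every relation. Interpret $\approx$ as equality. The elements of $B(A)$ are the elements $a$ of $A'$ and the pairs $(a,\lambda)$ with $\lambda\in\Lambda$. Its relations are as follows.

- $C_\lambda$ consists of the pairs $(a,(a,\lambda))$.
- $P$ consists of the tuples $((a_1,\lambda),\bar a^\circ)$ for which $\bar a$ satisfies the literal type $\lambda$ in $A'$.
- $N$ is the complement of $P$.
- $U$ is the domain of $A$.
- $S$ consists of all $(x,x',y,y')$ over $A'$ with $x=x'$ or $y=y'$.

Then $\mathrm{El}(B(A))$ is the domain of $A'$. On it, $\lambda(\bar x)$ has its intended meaning and $\lambda_N(\bar x)$ is its negation. Hence no pattern is satisfied, and $B(A)$ is sound.

For every anchor, $X(c_0,c_1)$ is the domain of $A$, and so $A(c_0,c_1)\cong A$. If $A$ is nonempty, then $(0,1)$ is an anchor. If $A$ is empty, there is no anchor and $A\not\models\varphi$. Lemma 4.4 completes the proof. ∎

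### 4.4 A Single Binary Relation

**Lemma 4.6.** *Fix a signature $\tau$. There are polynomial-time maps $D\mapsto D^\downarrow$ from $\tau$-databases to digraphs and $H\mapsto H^\uparrow$ from digraphs to $\tau$-databases with the following property. From every safe $\tau$-query $q$ whose negative literals are binary, one can compute in polynomial time a safe query $q'$ over one binary symbol $E$, with equally many negative literals, such that*

$$D\models q\iff D^\downarrow\models q'\qquad\text{and}\qquad H\models q'\iff H^\uparrow\models q.$$

*Proof.* We compose two translations.

First we make all symbols binary. Replace each literal $R(x_1,\dots,x_a)$ with $a\ne2$ by $\bigwedge_j R^{(j)}(w,x_j)$, where $w$ is fresh and the $R^{(j)}$ are new symbols. The upward map defines $R$ by this formula. The downward map adds one element $w$ for each tuple of $R$. Going down and then up only adds isolated elements, which does not affect a safe query.

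Now let the symbols be $R_1,\dots,R_p$, all binary. Let $W$ be the digraph consisting of

- vertices $c_1,\dots,c_{2p+3}$, with arcs $c_i\to c_j$ for $i<j$, and
- *ports* $v_1,\dots,v_{2p}$, with arcs $c_{j+1}\to v_j\to c_j$.

Replace each variable $x$ by a copy $W_x$ of $W$, whose arcs become positive literals. Replace each atom $R_i(x,y)$, negated or not, by the atom $E$ from the port $v_i$ of $W_x$ to the port $v_{p+i}$ of $W_y$.

The elements of $H^\uparrow$ are the homomorphisms $W\to H$. There are polynomially many, as $W$ is fixed. Put $(f,g)$ into $R_i$ if $(f(v_i),g(v_{p+i}))$ is an arc of $H$. Matches of $q'$ in $H$ then correspond exactly to matches of $q$ in $H^\uparrow$.

The digraph $D^\downarrow$ has a copy $W_a$ for each element $a$. For each $(a,b)\in R_i^D$, it has an arc from $v_i$ in $W_a$ to $v_{p+i}$ in $W_b$. It remains to show that the only homomorphisms $W\to D^\downarrow$ are the canonical maps onto these copies, for then $(D^\downarrow)^\uparrow\cong D$.

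There are no loops, so the $c_i$ are sent to $2p+3\ge5$ distinct, pairwise adjacent vertices. The ports induce a bipartite graph, and each port has only two other neighbours. A clique containing a port therefore has at most four vertices. So the $c_i$ are sent onto the transitive tournament of one copy, necessarily in order. The port $v_j$ of that copy is the only vertex $v$ with $c_{j+1}\to v\to c_j$. ∎

*Proof of Theorem 4.1.* Put $q_\varphi=\mathrm{fold}(K_\varphi)$ and $\mathrm{enc}(A)=D(B(A))$. The only negative literals are the two in the first pattern. Statement (1) follows from Lemmas 3.5 and 4.5.

To compute $\mathrm{dec}(D)$, start with the empty list and examine the slice $B=D_e$ of every live element $e$.

- If $B$ satisfies a pattern, return $\top$.
- If $B$ satisfies no pattern and $N^B$ is empty, return $\top$ in case $B$ has an anchor.
- If $B$ satisfies no pattern and $N^B$ is nonempty, add $A(c_0,c_1)$ to the list for every anchor of $B$.

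If $\top$ was not returned, return the list. These steps only evaluate fixed queries and form quotients, so they take polynomial time. Statement (2) follows from Lemmas 3.4, 4.3 and 4.4.

If $\sigma$ has arity at most two, then $P$ and $N$ are binary, and we compose with the maps of Lemma 4.6. Finally, we keep the names of the variables and list the literals in the order of the syntax tree. Then $\varphi$ can be read off from $q_\varphi$. ∎

## 5 The Limits of Classification

Call a query *basic* if it is safe, uses only one binary symbol, and has two negative literals.

### 5.1 Transfer of Complexity

**Corollary 5.1.** *For every class $\Phi$ of existential sentences over a fixed signature, Eval$(\Phi)$ and Eval$(\{q_\varphi:\varphi\in\Phi\})$ are interreducible. The second class is decidable if $\Phi$ is. If the signature has arity at most two, it consists of basic queries.*

Conversely, every query is an existential sentence. So over fixed signatures, classes of CQ¬ and classes of existential sentences realize exactly the same complexities, up to interreducibility. In particular, a dichotomy between FPT and W[1]-hardness under Turing reductions holds for all decidable classes of one kind exactly if it holds for those of the other.

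**Example 5.2.** Containing a given graph as a subgraph is an existential property. Hence, for every class $\mathcal H$ of graphs, subgraph isomorphism with patterns from $\mathcal H$ is interreducible with evaluating a class of basic queries.

Matchings give a class in P [12]. Paths give a class that is NP-hard and fixed-parameter tractable [1]. A classification of basic queries would thus include a classification of the problems in Grohe's embedding conjecture [18], of which the biclique problem [21] is one case.

Likewise, fix a graph $H$. Consider the sentences "the database is not a simple graph, or contains an induced $H$, or has an independent set of size $k$". They show that such a classification would also include that of independent set in $H$-free graphs [3].

### 5.2 Tractability vs. Width

We first show that bounded width is not necessary for tractability. Let $\mathsf C^k$ denote first-order logic with $k$ variables and counting quantifiers.

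**Theorem 5.3.** *There is a decidable class $\mathcal Q$ of basic queries such that Eval$(\mathcal Q)$ is in P and, for every $k$, some query in $\mathcal Q$ is not equivalent to any sentence of $\mathsf C^k$. In particular, $\mathcal Q$ has unbounded treewidth and nest-set width up to equivalence.*

*Proof.* Cai, Fürer and Immerman [5] give a polynomial-time graph property $\Pi$ with the following feature. For every $k$, there are graphs $H\in\Pi$ and $H'\notin\Pi$ of the same order that satisfy the same sentences of $\mathsf C^k$.

Let $\varphi_n$ say that there are $n+1$ distinct elements, or that there are $n$ distinct elements inducing a graph in $\Pi$. The second alternative is a finite disjunction, so $\varphi_n$ is existential. To evaluate it on $A$, accept if $A$ has more than $n$ elements, reject if it has fewer, and otherwise test whether $A\in\Pi$. By Corollary 5.1, evaluation of $\mathcal Q=\{q_{\varphi_n}:n\ge1\}$ is in P.

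Inspection of Lemmas 3.5, 4.5 and 4.6 shows that $\mathrm{enc}$ is a quantifier-free interpretation. Each element of $\mathrm{enc}(A)$ is a tuple of at most four elements of $A$, with a label from a fixed finite set. By the standard translation of counting formulas along interpretations (see [23]), there is a constant $c$ such that $\mathsf C^{ck}$-equivalent graphs have $\mathsf C^k$-equivalent encodings.

Choose $H$ and $H'$ for $\mathsf C^{ck}$, and let $n$ be their order. The query $q_{\varphi_n}$ distinguishes $\mathrm{enc}(H)$ from $\mathrm{enc}(H')$, but no sentence of $\mathsf C^k$ does. ∎

Unless P = NP, bounded width up to equivalence is not sufficient for polynomial time either. Call a language *nontrivial* if it has both a member and a non-member.

**Theorem 5.4.** *For every nontrivial $L\in\mathrm{NP}$ there is a polynomial-time decidable class $\mathcal Q_L$ of basic queries with the following properties.*

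1. *Eval$(\mathcal Q_L)$ and $L$ are equivalent under polynomial-time many-one reductions.*
2. *The class $\mathcal Q_L$ contains only two queries up to equivalence.*
3. *Eval$(\mathcal Q_L)$ is fixed-parameter tractable.*

*Proof.* Take a Cook–Levin reduction $w\mapsto F_w$ from $L$ to CNF satisfiability, chosen so that $w$ can be recovered from $F_w$ in polynomial time. If $F_w$ has $n$ variables, let

$$\varphi_w=\exists y\,\exists y'\,\exists x_1\dots\exists x_n\ \big(y\ne y'\wedge F_w(x_1=y,\dots,x_n=y)\big).$$

If $w\in L$, this sentence says that there are at least two elements. Otherwise it is unsatisfiable. Let $\mathcal Q_L$ consist of all queries $q_{\varphi_w}$. Membership can be tested by recovering $w$ and recomputing the query. Equivalent sentences give equivalent queries, which proves (2).

For a fixed two-element database $A$, we have $w\in L$ exactly if $\mathrm{enc}(A)\models q_{\varphi_w}$. Conversely, consider an instance $(q_{\varphi_w},D)$. It is positive if $\mathrm{dec}(D)=\top$. It is negative if $\mathrm{dec}(D)$ is a list of databases that all have fewer than two elements. In the remaining case, it is positive exactly if $w\in L$. This proves (1). Deciding $F_w$ by exhaustive search proves (3). ∎

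Assuming P ≠ NP, NP-intermediate classes already exist for positive queries [2]; see also [10]. Those classes are W[1]-hard by [18], so they leave the boundary of polynomial time intact. Classes that are both NP-hard and fixed-parameter tractable were known for queries with explicit disequality [24] or disjunction [8]. Theorems 5.3 and 5.4 need neither.

### 5.3 Two Negative Literals Are Necessary

**Proposition 5.5.** *Let $\mathcal Q$ be a class of queries over a fixed signature, each with at most one negative literal. If $\mathcal Q$ is finite up to equivalence, then Eval$(\mathcal Q)$ is in P. Hence, unless P = NP, Theorem 4.1 fails if only one negative literal is allowed.*

*Proof.* Fix $p\in\mathcal Q$. We show that $q\subseteq p$ can be tested in time polynomial in $\|q\|$.

Start with the canonical database of $q$. If $p$ has a negative literal $\neg R(\bar y)$, repeatedly add the image of $\bar y$ to $R$ whenever an assignment satisfies all positive literals of $p$. If $p$ is positive, add nothing. Since $p$ is fixed, this yields a database $D^*$ in polynomial time. We claim that $q\not\subseteq p$ if and only if $D^*\not\models p$ and the identity is a match of $q$ in $D^*$.

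The condition is clearly sufficient. For necessity, let $h$ be a match of $q$ in some $D\not\models p$. By induction on the added tuples, $h$ is a homomorphism from $D^*$ to $D$. So no negated atom of $q$ lies in $D^*$, and the identity is a match. If $p$ has a negative literal, then $D^*\not\models p$ by construction. If $p$ is positive, then $D^*\models p$ would imply $D\models p$. This proves the claim.

Now fix one representative of each equivalence class in $\mathcal Q$. Given $q$, find all representatives that contain it. The least of these under containment is equivalent to $q$. Evaluate that fixed query instead of $q$.

If Theorem 4.1 held with one negative literal, the proof of Theorem 5.4 would give an NP-hard class to which this algorithm applies. ∎

## 6 Unbounded Arity & Intermediate Complexity

When arity is unbounded, folding has a further use. A negative literal can force every nontrivial instance to be much larger than the information it carries. Such instances remain hard, but they can be compressed too well for the problem to be W[1]-hard.

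We use the non-uniform form of the nondeterministic exponential time hypothesis of Carmosino et al. [7].

**Hypothesis** (non-uniform NETH). There is a $\delta>0$ such that no family of nondeterministic circuits of size $O(2^{\delta n})$ recognizes the unsatisfiable 3-CNF formulas on $n$ variables.

In this section, reductions are the usual many-one fpt-reductions.

**Theorem 6.1.** *There is a computable sequence $q_1,q_2,\dots$ of safe queries of unbounded arity, each with one negative literal, that has the following property. Write $\mathcal Q_I=\{q_i:i\in I\}$ and assume non-uniform NETH. For infinite decidable sets $I$ and $J$,*

$$\mathrm{Eval}(\mathcal Q_I)\text{ reduces to }\mathrm{Eval}(\mathcal Q_J)\iff I\setminus J\text{ is finite.}$$

*If the complement of $I$ is also infinite, then Eval$(\mathcal Q_I)$ is in W[1] but is neither fixed-parameter tractable nor W[1]-hard.*

In particular, pairwise disjoint infinite decidable sets give pairwise incomparable problems.

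### 6.1 Enforcing Padding

For $k,r\ge2$, let

$$\begin{aligned}p_{k,r}={}&E(a,s)\wedge E(s,d)\wedge E(d,d)\wedge U(s)\wedge U(d)\wedge F(d,d,d)\\&\wedge\bigwedge_{i\in[r]}U(y_i)\wedge\neg G(a,y_1,\dots,y_r)\\&\wedge\bigwedge_{i\in[k]}U(x_i)\wedge\bigwedge_{i<j\le k}F(s,x_i,x_j).\end{aligned}$$

**Lemma 6.2.**

1. *For fixed $r$, a graph $H$ on $\nu$ vertices can be turned in polynomial time into a database of size $O(\nu^{r+1})$ that satisfies $p_{k,r}$ exactly if $H$ has a $k$-clique.*
2. *Given $p_{k,r}$ and $D$, one can in polynomial time either decide whether $D\models p_{k,r}$, or output at most $2\|D\|^{3/r}$ bits that, together with $k$, determine the answer.*
3. *Evaluation of the queries $p_{k,r}$ is in W[1].*

*Proof.* Call an element $a$ *deficient* if $\{a\}\times U^r\not\subseteq G$. This can be tested in polynomial time by counting tuples. Call $s\in U$ *relevant* if there are a deficient $a$ and some $d\in U$ such that $E(a,s)$, $E(s,d)$, $E(d,d)$ and $F(d,d,d)$ hold. The query holds exactly if, for some relevant $s$, there are $x_1,\dots,x_k\in U$ with $F(s,x_i,x_j)$ for all $i<j$.

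(1) Add three elements $a,s,d$ to $V(H)$, and put

$$U=V(H)\cup\{s,d\},\qquad E=\{(a,s),(s,d),(d,d)\},\qquad G=\{s,d\}\times U^r.$$

Let $F$ consist of $(d,d,d)$ and all $(s,u,v)$ such that $u$ and $v$ are adjacent in $H$. Neither $s$ nor $d$ is deficient, so $s$ is the only relevant element. The claim follows.

(2) If no element is relevant, reject. Suppose a relevant element $s$ is itself deficient. Then its witness $d$ is relevant, and we can send every $x_i$ to $d$, so we accept. Otherwise some element is not deficient, and hence $|U|^r\le|G|\le\|D\|$. Number the elements of $U$, and output the characteristic vectors of the set of relevant elements and of $F\cap U^3$. These have $|U|+|U|^3\le2\|D\|^{3/r}$ bits.

(3) For each relevant $s$, form a graph on $U\times[k]$. For $i<j$, join $(u,i)$ to $(v,j)$ if $F(s,u,v)$ holds. The query holds exactly if the disjoint union of these graphs has a $k$-clique. ∎

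### 6.2 Separating the Classes

Put $r_1=2$ and $r_{i+1}=r_i^9$, and let $q_i=p_{r_{i+1},r_i}$. A reduction that avoids $q_i$ must use either a much smaller query, which can be evaluated quickly, or a much larger one, whose instances can be compressed. We turn this into short proofs of unsatisfiability with the covering argument of Fortnow and Santhanam [15].

*Proof of Theorem 6.1.* If $I\setminus J$ is finite, we evaluate the finitely many exceptional queries directly and output a fixed positive or negative instance. All other instances are left unchanged.

Suppose now that $I\setminus J$ is infinite, and that there is a reduction running in time $f(\|q\|)\cdot\|D\|^c$ with $c\ge1$. Fix $i\in I\setminus J$ such that $r=r_i$ satisfies $r^8\ge48c$. Put $\ell=r^3$ and $k=\ell^3=r_{i+1}$. Let $n$ be sufficiently large in terms of $i$, and put $t=2^{\lceil n/\ell\rceil}$.

*From formulas to databases.* Given a 3-CNF formula on $n$ variables, split the variables into $\ell$ blocks of size at most $\lceil n/\ell\rceil$. Form a graph as follows. A vertex consists of an ordered triple of blocks and an assignment to their variables that satisfies all clauses contained in them. Two vertices are adjacent if their triples differ and their assignments agree on common variables. This graph has at most $kt^3$ vertices. It has a $k$-clique exactly if the formula is satisfiable.

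Given $t$ formulas, apply Lemma 6.2(1) to the disjoint union of their graphs. We obtain a database of size $O(t^{4(r+1)})$, which is at most $t^{7r}$ for large $n$. It satisfies $q_i$ exactly if one of the formulas is satisfiable. The reduction turns this instance into an equivalent instance $(q_j,D')$ with $\|D'\|\le t^{8cr}$. Here $j\ne i$, and $j$ lies in a finite set that depends only on $i$.

*Compression.* If $j<i$, then $q_j$ has $r_{j+1}+r_j+3\le4r$ variables. We evaluate it by exhaustive search in time $t^{O(cr^2)}$ and output the answer.

If $j>i$, then $r_j\ge r^9$. Lemma 6.2(2) gives either the answer or a string of length at most $2t^{24c/r^8}\le2\sqrt t$. We output the result together with $j$.

This defines a function $\gamma$ on $t$-tuples of formulas that takes at most $2^t$ values. Its value determines whether all $t$ formulas are unsatisfiable. It is computable in time $t^{O(cr^2)}=2^{O(cn/r)}$, where the constant in the exponent does not depend on $i$.

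*Covering.* Let $Y$ be any nonempty set of unsatisfiable formulas on $n$ variables. Some value of $\gamma$ is taken on at least $(|Y|/2)^t$ tuples from $Y^t$. These tuples together contain at least half of the formulas in $Y$.

There are $2^{O(n^3)}$ formulas in total. Start with $Y$ as the set of all unsatisfiable ones, and repeatedly remove those covered in this way. We obtain a set $Z$ of $O(n^3)$ values. A formula is unsatisfiable exactly if it occurs in a tuple whose value lies in $Z$.

A nondeterministic circuit can guess such a tuple, compute $\gamma$, and compare the result with the hard-wired set $Z$. Its size is $2^{O(cn/r)}$. Since $I\setminus J$ is infinite, $r$ can be taken arbitrarily large. This contradicts non-uniform NETH.

For the last statement, let $J$ be the complement of $I$. Both problems are in W[1] by Lemma 6.2(3). If Eval$(\mathcal Q_I)$ were fixed-parameter tractable, it would reduce to Eval$(\mathcal Q_J)$. If it were W[1]-hard, Eval$(\mathcal Q_J)$ would reduce to it. We have excluded both reductions. ∎

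## 7 Conclusion & Outlook

We have shown that, over fixed signatures, classifying conjunctive queries with two negative literals is the same task as classifying existential first-order sentences. Width measures such as nest-set width remain sufficient conditions for tractability. For classes of queries with self-joins, however, bounded width up to equivalence is not necessary for polynomial time, and it is not sufficient unless P = NP. In unbounded arity, the many-one dichotomy between FPT and W[1]-hardness fails under non-uniform NETH.

Three questions remain open. The first is whether a parameterized dichotomy holds over a fixed signature. The padding in Section 6 relies on growing arity and does not address this. The second is whether Theorem 6.1 extends to Turing reductions, where our compression argument does not apply.

The third concerns queries with exactly one negative literal in bounded arity. Evaluating such a query amounts to checking whether a database violates a Datalog rule. Proposition 5.5 shows that these queries escape our translation unless P = NP, so a structural classification may still be possible for them.
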